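# Proximal methods in vector optimization with a single scalar constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of a cone-convex, positively lower semicontinuous map from a Hilbert space to a Banach space, ordered by a closed, convex and pointed cone with dense span. The proximal method of Bonnel, Iusem and Svaiter admits an arbitrary new scalarization at each iteration, at the price of a cone constraint which forbids any objective to increase. We show that this constraint can be replaced by one scalar inequality, computed explicitly before the new scalarization is known. The iterates converge weakly whenever they are bounded, and they are bounded if the first scalarization is coercive. The limit is weakly efficient if the cone has interior points and the stepsizes are not summable. Under a positivity condition on the scalarizations it is efficient, and interior points are not needed. We also treat an inexact version, which for maps with Lipschitz derivative gives an iteration in closed form. With $m\ge3$ objectives, no choice of $m-2$ inequalities per iteration made in advance ensures convergence. Exact descent is lost. However, for Lipschitz maps and suitable decreasing stepsizes, a variant with one inequality keeps every value below the initial one up to any prescribed error.

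## 1 Introduction

Let $X$ be a Hilbert space, $Y$ a Banach space ordered by a cone $C$, and $F:X\to Y\cup\{+\infty_C\}$ a $C$-convex map. Each $z$ in the positive polar cone $C^+$ defines a convex function $f_z=\langle F(\cdot),z\rangle$. Bonnel, Iusem and Svaiter [6] extended the proximal point method [19] to the search for weakly efficient points of $F$. In scalarized form, their iteration is

$$x_{n+1}=\operatorname{argmin}\Big\{\lambda_nf_{z_n}(x)+\tfrac12\|x-x_n\|^2\ \Big|\ F(x)\preceq_CF(x_n)\Big\}.\tag{1}$$

They prove weak convergence to a weakly efficient point when $C$ has interior points, the $\lambda_n$ are bounded away from zero, and the initial section $(F(x_0)-C)\cap F(X)$ is $C$-complete. The last condition, their assumption (A), means that every decreasing sequence in the section has a lower bound in it.

The final remarks of [6] identify the merit of (1) and its cost. The merit is that $z_n$ may change arbitrarily from one iteration to the next. The cost is the constraint, which consists of one inequality for each objective, and of infinitely many in the model case $Y=\mathcal L^\infty$. The constraint is also the basis of the convergence proof, because it produces a set with respect to which the iterates are Fejér monotone. It has been kept in later extensions, such as [1], [4] and [7]. A variant without it is studied in [3], under a weak sharpness assumption on the problem.

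We ask how much of this constraint is needed for convergence with arbitrary $z_n$. The answer is one inequality. We construct $w_n\in C^+$, using only the preceding iterations, such that

$$x_{n+1}=\operatorname{argmin}\Big\{\lambda_nf_{z_n}(x)+\tfrac12\|x-x_n\|^2\ \Big|\ f_{w_n}(x)\le f_{w_n}(x_n)\Big\}\tag{2}$$

converges weakly whenever it is bounded, for all choices of $z_n$ and $\lambda_n$. These choices may be made after $w_n$ has been seen. We call $w_n$ the *safeguard*. Every point feasible for (1) is feasible for (2), so the safeguard never rejects a step which improves all objectives. Under the standing assumptions of Section 2, our results are the following.

i) The sequence (2) is bounded if $f_{z_0}$ is coercive. The limit of a bounded sequence is weakly efficient if $\operatorname{int}(C)\neq\emptyset$ and $\sum\lambda_n=\infty$. It is efficient if $z_0$ is strictly positive and $\sum\lambda_n\langle c,z_n\rangle=\infty$ for all $c\in C\setminus\{0\}$. This covers the positive cones of the $\mathcal L^p$ spaces with $p<\infty$, which [6] leaves out (Theorem 1).

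ii) The subproblems may be solved with a constant relative error. If $F$ has a Lipschitz derivative, one admissible iteration consists of two gradient evaluations and a projection onto a ball, whatever the number of objectives (Theorem 2 and Corollary 1).

iii) Adaptivity is essential. With $m\ge3$ objectives, any $m-2$ safeguards per iteration chosen in advance can fail, and so can the plain sum of the past scalarizations (Proposition 2).

iv) If $F$ is Lipschitz on its domain and $\varepsilon>0$, a modified safeguard with explicit nonsummable stepsizes gives $d(F(x_n)-F(x_0),-C)\le\varepsilon$ for all $n$. The iterates converge weakly if the set defined by this inequality is bounded (Theorem 3).

We give up exact descent, and we use a boundedness condition in place of (A). Proposition 2 shows that, with constant stepsizes, both losses are unavoidable for any single safeguard chosen before $z_n$.

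Without descent, the Fejér argument is no longer available. We replace it by a criterion (Proposition 1) in which the nonnegative gaps in the subgradient inequalities control the variation of $\langle x_n,a-b\rangle$, for any two weak cluster points $a$ and $b$.

We mention now the closest earlier ideas.

- The replacement of many descent constraints by an averaged one is used in continual learning, where it distinguishes A-GEM [8] from GEM [15].
- Malý and Zelený [17] introduced a game in which one half-space per move forces a bounded sequence to converge. By [10], [18] and [9], this is possible exactly in spaces with the Radon–Nikodým property. Applied in $Y$, such results concern $F(x_n)$ and not $x_n$, and they exclude $\mathcal L^1$ and $\mathcal L^\infty$.
- Our safeguard is built in the manner of game-theoretic probability [20]. It contains a smoothed form of Doob's upcrossing strategy, written with the play operator of [14].
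- The published version of [6] contains a variant with efficient limits, which retains the cone constraint.

We know of no earlier convergence theorem for arbitrary scalarizations with a number of constraints independent of the cone.

Section 2 fixes the notation and contains the convergence criterion. Sections 3 and 4 treat the exact and the inexact algorithm. Section 5 deals with approximate descent, and Section 6 collects some remarks.

## 2 Problem statement and notation

Throughout, $X$ is a real Hilbert space and $Y$ a real Banach space. The cone $C\subset Y$ is closed, convex and pointed, and $C-C$ is dense in $Y$. We write $y\preceq_Cy'$ if $y'-y\in C$, and

$$C^+=\{z\in Y^*\mid\langle c,z\rangle\ge0\ \ \forall c\in C\}.$$

By the density assumption $C^+$ is pointed, so a sum of elements of $C^+$ vanishes only if all its terms do. We call $z$ *strictly positive* if $\langle c,z\rangle>0$ for all $c\in C\setminus\{0\}$. For $c\in\operatorname{int}(C)$ we put $\kappa(c)=d(c,Y\setminus C)>0$, so that

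$$\langle c,z\rangle\ge\kappa(c)\|z\|\qquad\forall z\in C^+.\tag{3}$$

The map $F$ is proper, $C$-convex and positively lower semicontinuous. Thus, for each $z\in C^+\setminus\{0\}$, the function $f_z$, equal to $\langle F(\cdot),z\rangle$ on $\operatorname{dom}(F)$ and to $+\infty$ elsewhere, is proper, convex and lower semicontinuous. We call $f_z$ *coercive* if its sublevel sets are bounded. We write $u\in\partial_\varepsilon f(x)$ if $f(x')\ge f(x)+\langle u,x'-x\rangle-\varepsilon$ for all $x'$.

A point $a\in\operatorname{dom}(F)$ is *efficient* (resp. *weakly efficient*) if there are no $x\in\operatorname{dom}(F)$ and $c\in C\setminus\{0\}$ (resp. $c\in\operatorname{int}(C)$) with $F(x)=F(a)-c$. Minimizers of $f_z$ are weakly efficient, and they are efficient if $z$ is strictly positive.

A finite or infinite sequence $\{x_n\}\subset\operatorname{dom}(F)$ is a *proximal sequence with weights* $\zeta_n\in C^+\setminus\{0\}$ if, for all $j$ and all $x\in X$,

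$$D_j(x):=f_{\zeta_j}(x)-f_{\zeta_j}(x_{j+1})+\tfrac12\|x-x_j\|^2-\tfrac12\|x-x_{j+1}\|^2\ge0.\tag{4}$$

Expanding the squares, we see that (4) is equivalent to

$$x_j-x_{j+1}\in\partial_{\varepsilon_j}f_{\zeta_j}(x_{j+1}),\qquad\varepsilon_j=\tfrac12\|x_{j+1}-x_j\|^2.\tag{5}$$

Note that $D_j-f_{\zeta_j}$ is affine and continuous. We abbreviate $\Delta F_k=F(x_{k+1})-F(x_k)$.

The safeguard depends on a lemma about real sequences. Let $\psi(t)=1/(1+e^t)$.

**Lemma 1.** *Take $\delta>0$ and a real sequence $\{u_k\}$ with $u_0=0$. Put $p_0=0$, and let $p_{k+1}$ be the point of $[u_{k+1},u_{k+1}+\delta]$ nearest to $p_k$. Define $T_n=\sum_{k<n}\max\{\psi(p_{k+1})-\psi(p_k),0\}$. Then*

$$\sum_{k<n}\psi(p_k)(u_{k+1}-u_k)\ge\min\{u_n,0\}+\delta T_n.\tag{6}$$

*If $\{u_n\}$ and $\{T_n\}$ are bounded, then $\limsup u_n-\liminf u_n\le\delta$.*

*Proof.* Let $\theta_k=\psi(p_k)$ and $b_k=p_k-u_k\in[0,\delta]$. If $\theta_{k+1}>\theta_k$, then $p_{k+1}<p_k$, so $b_{k+1}=\delta$. If $\theta_{k+1}<\theta_k$, then $p_{k+1}>p_k$, so $b_{k+1}=0$. Hence $\sum_{k<n}(\theta_{k+1}-\theta_k)b_{k+1}=\delta T_n$, and summation by parts gives

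$$\sum_{k<n}\theta_k(u_{k+1}-u_k)=\sum_{k<n}\theta_k(p_{k+1}-p_k)-\theta_nb_n+\delta T_n.$$

The function $\Psi(t)=\int_0^t\psi$ is concave. Therefore the sum on the right is at least $\Psi(p_n)$, and $\Psi(p_n)-\theta_nb_n\ge\Psi(u_n)$. Since $0<\psi<1$, we have $\Psi(u_n)\ge\min\{u_n,0\}$, which proves (6).

If $\{T_n\}$ is bounded, it converges. So does $\{\theta_n-T_n\}$, which is nonincreasing and bounded. Thus $\{\theta_n\}$ converges. If $\{u_n\}$ is bounded too, then $\{p_n\}$ converges, because $\psi$ is continuous and strictly monotone. The last claim follows from $p_n-\delta\le u_n\le p_n$. □

Given a proximal sequence, put

$$\delta_j=\frac1{(j+1)(j+2)},\qquad u_{j,n}=\langle F(x_n)-F(x_{j+1}),\zeta_j\rangle\quad(n\ge j+1).$$

Note that $\sum_{j\ge0}\delta_j=1$ and $u_{j,j+1}=0$. For each $j$, let $p_{j,n}$ and $T_{j,n}$ be given by Lemma 1 for the sequence $\{u_{j,n}\}_{n\ge j+1}$ and $\delta=\delta_j$, the index starting at $j+1$. Define

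$$S_n=\sum_{j<n}\zeta_j,\qquad v_n=\sum_{j<n}\big(1+\delta_j\psi(p_{j,n})\big)\zeta_j,\qquad r_n=\max\Big\{1,\max_{k\le n}\|x_k-x_0\|\Big\}.\tag{7}$$

Thus $v_n$ is the sum of the past weights with slightly perturbed coefficients, and it is known once $x_n$ has been computed. Finally, let

$$A_n=\sum_{k<n}r_k^{-3}\langle\Delta F_k,v_k\rangle,\qquad E_n=\sum_{k=1}^n\frac{r_k-r_{k-1}}{r_{k-1}^2}.$$

**Proposition 1.** *Let $\{x_n\}$ be a proximal sequence.*

1. *For all $n$, $A_n\ge-5-15E_n$.*
2. *Suppose that $\{x_n\}$ is infinite and bounded, and that $\sup_nA_n<\infty$. Then $\{x_n\}$ converges weakly to some $x^*\in\operatorname{dom}(F)$. Moreover, there exists $B$ such that, for all $n$, all $x\in\operatorname{dom}(F)$ and both $x'=x_n$ and $x'=x^*$,*

$$\langle F(x')-F(x),S_n\rangle\le B(1+\|x-x_0\|).\tag{8}$$

*Proof.* We translate so that $x_0=0$, and proceed in five steps.

**Step 1: the basic estimate.** Let $V_n=\sum_{k<n}\langle\Delta F_k,v_k\rangle$. Exchanging the order of summation and using (6), we get

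$$V_n=\sum_{j\le n-2}\ \sum_{k=j+1}^{n-1}\big(1+\delta_j\psi(p_{j,k})\big)(u_{j,k+1}-u_{j,k})\ge\sum_{j\le n-2}\big(u_{j,n}+\delta_j\min\{u_{j,n},0\}+\delta_j^2T_{j,n}\big).$$

By the definition of $D_j$,

$$u_{j,n}-D_j(x_n)=\tfrac12\|x_n-x_{j+1}\|^2-\tfrac12\|x_n-x_j\|^2=\Big\langle x_j-x_{j+1},\,x_n-\frac{x_j+x_{j+1}}2\Big\rangle.\tag{9}$$

For $j\le n-2$, the last expression has absolute value at most $4r_{n-1}r_n$. Hence $u_{j,n}\ge-4r_{n-1}r_n$, by (4). The sum of the middle expression over $j\le n-2$ equals $\frac12\|x_n-x_{n-1}\|^2-\frac12\|x_n\|^2$, which is at least $-r_{n-1}r_n$. It follows that, for $n\ge1$,

$$V_n\ge\sum_{j\le n-2}\big(D_j(x_n)+\delta_j^2T_{j,n}\big)-5r_{n-1}r_n\ge-5r_{n-1}r_n.\tag{10}$$

**Step 2: the lower bound for $A_n$.** Summation by parts gives, for $n\ge1$,

$$A_n=r_{n-1}^{-3}V_n+\sum_{k=1}^{n-1}(r_{k-1}^{-3}-r_k^{-3})V_k.$$

Since $0\le(r_{k-1}^{-3}-r_k^{-3})r_{k-1}r_k\le3(r_k-r_{k-1})/r_{k-1}^2$, we obtain from (10) that

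$$A_n\ge r_{n-1}^{-3}V_n-15E_{n-1}.\tag{11}$$

Also by (10), $r_{n-1}^{-3}V_n\ge-5r_n/r_{n-1}^2\ge-5-5(E_n-E_{n-1})$. This proves item 1.

**Step 3: oscillation of the past scalarizations.** Assume from now on the hypotheses of item 2, and let $r=\sup_nr_n$. Then $E_n\le r$, so $\{V_n\}$ is bounded above by (11). In view of (10), there exists $M$ such that

$$\sum_{j\le n-2}\big(D_j(x_n)+\delta_j^2T_{j,n}\big)\le M\qquad\forall n.\tag{12}$$

All terms of this sum are nonnegative. So, for fixed $j$, the sequences $\{T_{j,n}\}$ and $\{D_j(x_n)\}$ are bounded, and so is $\{u_{j,n}\}$, by (9). Lemma 1 yields

$$\limsup_{n\to\infty}u_{j,n}-\liminf_{n\to\infty}u_{j,n}\le\delta_j.\tag{13}$$

**Step 4: uniqueness of the weak cluster point.** Let $\{x_{n_k}\}$ and $\{x_{m_k}\}$ be subsequences converging weakly to $a$ and $b$. By (9) and (4), for fixed $j$ and large $k$,

$$|\langle x_j-x_{j+1},x_{n_k}-x_{m_k}\rangle|\le D_j(x_{n_k})+D_j(x_{m_k})+|u_{j,n_k}-u_{j,m_k}|.$$

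We sum over $j<J$ and let $k\to\infty$. Using (12) and (13), we get

$$\sum_{j<J}|\langle x_j-x_{j+1},a-b\rangle|\le2M+1\qquad\forall J.$$

Hence the whole sequence $\{\langle x_n,a-b\rangle\}$ converges. Its limit equals both $\langle a,a-b\rangle$ and $\langle b,a-b\rangle$, so $a=b$. Being bounded, $\{x_n\}$ converges weakly to some $x^*$.

**Step 5: proof of (8).** Fix $n\ge1$. The function $G_n=\sum_{j<n}D_j$ is nonnegative, convex and lower semicontinuous. By (12), $G_n(x_k)\le M$ for $k>n$. Therefore $G_n(x^*)\le M$, and in particular $x^*\in\operatorname{dom}(F)$. Since $D_{n-1}(x_n)=\frac12\|x_n-x_{n-1}\|^2$, we also have $G_n(x_n)\le M+2r^2$. Finally, $G_n-f_{S_n}-\langle x_n,\cdot\rangle$ is constant on $\operatorname{dom}(F)$. Thus

$$\langle F(x')-F(x),S_n\rangle=G_n(x')-G_n(x)-\langle x_n,x'-x\rangle\le M+3r^2+r\|x\|,$$

and (8) follows. □

## 3 An exact algorithm with one constraint

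The exact algorithm, called **SC1**, uses stepsizes $\lambda_n>0$ and scalarizations $z_n\in C^+$ with $\|z_n\|=1$. They are arbitrary, and need not be known before iteration $n$.

**Initialization:** Take $x_0\in\operatorname{dom}(F)$.

**Safeguard:** Given $x_0,\dots,x_n$ and $\zeta_0,\dots,\zeta_{n-1}$, compute $v_n$ and $r_n$ by (7), and set

$$w_n=z_0+r_n^{-3}v_n.\tag{14}$$

**Stopping rule:** If $x_n$ minimizes $f_{w_n}$, all later iterates are equal to $x_n$.

**Iterative step:** Otherwise, define $x_{n+1}$ by (2). Let $\mu_n\ge0$ be a Lagrange multiplier of the constraint, and set $\zeta_n=\lambda_nz_n+\mu_nw_n$.

**Theorem 1.** *Algorithm **SC1** is well defined, and the sequence $\{x_n\}$ is bounded if $f_{z_0}$ is coercive. Whenever $\{x_n\}$ is bounded, it converges weakly to some $x^*\in\operatorname{dom}(F)$, and the following statements hold.*

1. *If $\operatorname{int}(C)\ne\emptyset$ and $\sum_n\lambda_n=\infty$, then $x^*$ is weakly efficient.*
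2. *If $z_0$ is strictly positive and $\sum_n\lambda_n\langle c,z_n\rangle=\infty$ for all $c\in C\setminus\{0\}$, then $x^*$ is efficient.*
3. *If the algorithm does not stop, there is a constant $B$, depending on the sequence, with the following property. For all $n\ge1$, $e\in\operatorname{int}(C)$, $t>0$ and $x\in X$,*

$$F(x)\preceq_CF(x_n)-te\quad\Longrightarrow\quad t\le\frac{B(1+\|x-x_0\|)}{\kappa(e)\sum_{j<n}\lambda_j}.$$

*Proof.* **Step 1: existence of the iterates.** We have $w_n\in C^+\setminus\{0\}$. The feasible set of (2) is closed, convex and contains $x_n$. The objective is lower semicontinuous and strongly convex, so $x_{n+1}$ exists and is unique.

If the stopping rule does not apply, some point of $\operatorname{dom}(F)$ satisfies the constraint strictly. We apply the Lagrange multiplier theorem under Slater's condition [16, §8.3] on the convex set $\operatorname{dom}(F)$. It gives $\mu_n\ge0$ such that $x_{n+1}$ minimizes $f_{\zeta_n}+\frac12\|\cdot-x_n\|^2$ and $\mu_n\langle\Delta F_n,w_n\rangle=0$. Hence $x_n-x_{n+1}\in\partial f_{\zeta_n}(x_{n+1})$, and $\{x_n\}$ is a proximal sequence.

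If the algorithm stops, the last iterate minimizes $f_{w_n}$. It is therefore weakly efficient, and it is efficient when $z_0$, and hence $w_n$, is strictly positive. We assume from now on that the algorithm does not stop.

**Step 2: boundedness.** Adding the inequalities $\langle\Delta F_k,w_k\rangle\le0$ for $k<n$, we get

$$f_{z_0}(x_n)+A_n\le f_{z_0}(x_0).\tag{15}$$

If $f_{z_0}$ is coercive, there are $\alpha>0$ and $\beta\in\mathbb R$ with $f_{z_0}(x)\ge\alpha\|x-x_0\|-\beta$ for all $x$ [2, Proposition 14.16]. Suppose that $r_n\to\infty$. Then $\|x_n-x_0\|=r_n$ for infinitely many $n$. For these $n$, (15) and item 1 of Proposition 1 give

$$\alpha r_n\le\beta+f_{z_0}(x_0)+5+15E_n.$$

However, $E_n\le E_N+r_n/r_N^2$ whenever $n\ge N$, so that $E_n/r_n\to0$. This contradiction proves that $\{x_n\}$ is bounded.

**Step 3: weak convergence.** Let $\{x_n\}$ be bounded. The function $f_{z_0}$ has a continuous affine minorant, so it is bounded below along the sequence. By (15), $\sup_nA_n<\infty$. Proposition 1 gives weak convergence to some $x^*\in\operatorname{dom}(F)$, together with (8).

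**Step 4: optimality.** If $F(x)=F(x^*)-c$ for some $x\in\operatorname{dom}(F)$ and $c\in C$, then (8) with $x'=x^*$ implies

$$\sum_n\langle c,\zeta_n\rangle<\infty.\tag{16}$$

Since $\zeta_n-\lambda_nz_n\in C^+$, this proves item 2 and, by (3), item 1. Item 3 follows from (8) with $x'=x_n$, because $\langle e,S_n\rangle\ge\kappa(e)\sum_{j<n}\lambda_j$. □

**Remark 1.** For strictly positive $z_0$, the condition in item 2 characterizes the sequences $\{\lambda_nz_n\}$ which give an efficient limit on all coercive problems. Suppose that $\sum_n\lambda_n\langle c,z_n\rangle<a<\infty$ for some $c\in C\setminus\{0\}$. Take $X=\mathbb R$, $F(x)=xc$ on $[0,a]$, and $x_0=a$. Then $x_{n+1}=x_n-\lambda_n\langle c,z_n\rangle$. The limit is positive, so it is not efficient.

We show next that the safeguard cannot be omitted, fixed in advance, or replaced by the obvious candidate. Let $m\ge3$, $Y=\mathbb R^m$ with the maximum norm, $C=\mathbb R^m_+$, and $\mathbf 1=(1,\dots,1)$. Let $H=\mathbf 1^\perp$, with the Euclidean norm, and $X=H\times\mathbb R$. For $R\in\{1,\infty\}$, define

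$$F(\xi,t)=\xi+\tfrac12t^2\mathbf 1\ \text{ if }\|\xi\|\le R,\qquad F(\xi,t)=+\infty_C\ \text{ otherwise}.$$

Consider iteration (2) with $x_0=(0,1)$ and $\lambda_n=1$, and with one constraint for each element of a finite set $W_n\subset C^+$. When $R=1$, every $f_z$ is coercive.

**Proposition 2.** *In each of the following cases there are $z_n\in C^+$, of norm one and with all components at least $1/(2m)$, for which the stated conclusion holds and no iterate is weakly efficient.*

1. *Let $R=1$, and let the sets $W_n$ be fixed in advance, with at most $m-2$ elements each. Then $\{x_n\}$ does not converge.*
2. *Let $R=1$, $m=3$ and $W_n=\{a_nz_0+b_nS_n\}$, with arbitrary $a_n,b_n\ge0$. Then $\{x_n\}$ does not converge.*
3. *Let $R=\infty$, and let $W_n$ have at most $m-2$ elements, chosen by any rule before $z_n$ is known. Then assumption (A) holds, but $\|x_n\|\to\infty$ and $\max_iF_i(x_n)\to\infty$.*

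*Proof.* We take $z_n=\mathbf 1/m+h_n$, where $h_n\in H$ is orthogonal to $W_n$ and $\|h_n\|\le1/(2m)$. Then $f_{z_n}(\xi,t)=\langle h_n,\xi\rangle+t^2/2$ on $\operatorname{dom}(F)$. As long as $\|\xi_n-h_n\|\le R$, the unconstrained proximal point is $(\xi_n-h_n,t_n/2)$. It satisfies every nontrivial constraint strictly, so it is the next iterate and $\zeta_n=z_n$. Since $t_n>0$, no iterate is weakly efficient. In all three cases $H$ contains a unit vector $d_n$ orthogonal to $W_n$, because $\dim H=m-1$.

1. Choose a subsequence and a unit vector $d$ with $\sum_k\|d_{n_k}-d\|\le1$. Put $h_{n_k}=(-1)^kd_{n_k}/(2m)$, and $h_n=0$ for all other $n$. Then $\|\xi_n\|\le1/m$ for all $n$, and infinitely many steps have length at least $1/(2m)$.

2. Put $h_0=0$. As $S_n=n\mathbf 1/3-\xi_n$, it suffices that $h_n$ be orthogonal to $\xi_n$. For $n\ge1$ take such an $h_n$ of norm $1/(6n)$, always turning in the same sense in the plane $H$. Then $\|\xi_n\|^2=\sum_{1\le k<n}(6k)^{-2}$ increases to a limit in $(0,1)$. The angles $\arctan(\|h_n\|/\|\xi_n\|)$ tend to zero and have infinite sum. Hence $\{\xi_n\}$ accumulates on a whole circle.

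3. The set $\{x\mid F(x)\preceq_CF(x_0)\}$ is compact and $F$ is continuous, so (A) holds. Take $h_n=\pm d_n/(2m)$, with the sign for which $\langle h_n,\xi_n\rangle\le0$. Then $\|\xi_n\|^2\ge n/(4m^2)$. The components of $\xi_n$ add up to zero, so the largest one tends to infinity. □

## 4 An inexact algorithm

The inexact algorithm, called **SC2**, uses the relative error criterion of Solodov and Svaiter [21], as in [6]. The tolerance, which in [6] is a number $\sigma<1$, may here be equal to $1$.

**Initialization:** Take $x_0\in\operatorname{dom}(F)$ and $z_0\in C^+$ with $\|z_0\|=1$.

**Safeguard:** Define $w_n$ by (14).

**Iterative step:** Take any $x_{n+1}\in\operatorname{dom}(F)$, $\zeta_n\in C^+\setminus\{0\}$ and $\varepsilon_n\ge0$ such that

$$x_n-x_{n+1}\in\partial_{\varepsilon_n}f_{\zeta_n}(x_{n+1}),\qquad\varepsilon_n\le\tfrac12\|x_{n+1}-x_n\|^2,\qquad\langle\Delta F_n,w_n\rangle\le0.\tag{17}$$

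Such a choice always exists. If $x_n$ minimizes $f_{w_n}$, we may take $x_{n+1}=x_n$ and $\zeta_n=w_n$. Otherwise we may take the step of **SC1**.

**Theorem 2.** *A sequence generated by **SC2** is bounded if $f_{z_0}$ is coercive. If it is bounded, it converges weakly to some $x^*\in\operatorname{dom}(F)$ and (8) holds. Moreover, (16) holds for every $c\in C$ such that $F(x^*)-c$ is a value of $F$. In particular, items 1–3 of Theorem 1 hold if $\zeta_n-\lambda_nz_n\in C^+$ for all $n$, with $\lambda_n$ and $z_n$ as in **SC1**.*

*Proof.* By (5), $\{x_n\}$ is a proximal sequence, and (15) follows from the last condition in (17). Steps 2 and 3 in the proof of Theorem 1, and the derivation of (16), use nothing else. The rest of Step 4 uses only $\zeta_n-\lambda_nz_n\in C^+$. □

**Remark 2.** If $x_n$ does not minimize $f_{w_n}$, a step of **SC2** can be found by finitely many ordinary proximal steps. Let $x(\mu)$ minimize $\lambda_nf_{z_n}+\mu f_{w_n}+\frac12\|\cdot-x_n\|^2$. Adding the optimality inequalities for two values of $\mu$ shows that $f_{w_n}(x(\mu))$ is nonincreasing in $\mu$. So $x(\mu)$ satisfies (17) for all $\mu\ge\mu_n$, and it suffices to try $\mu=0,1,2,4,\dots$

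In the smooth case no inner iteration is needed. Suppose that $F:X\to Y$ has a Fréchet derivative with Lipschitz constant $L>0$. Given $z_n\in C^+$ of norm one, put $\hat w_n=w_n/\|w_n\|$ and

$$g_n=\frac{\nabla f_{z_n}(x_n)}L,\qquad q_n=\frac{\nabla f_{\hat w_n}(x_n)}L,\qquad t_n=\min\Big\{1,\frac{\|q_n\|}{\|g_n-q_n\|}\Big\},$$

with $t_n=1$ if $g_n=q_n$. Define

$$x_{n+1}=x_n-t_ng_n-(1-t_n)q_n,\qquad\zeta_n=\frac{t_nz_n+(1-t_n)\hat w_n}L.\tag{18}$$

Thus $x_n-x_{n+1}$ is the projection of $g_n$ onto the ball with center $q_n$ and radius $\|q_n\|$. This is an inner approximation of the constraint by a ball, as in the moving balls method [22].

**Corollary 1.** *Under this smoothness assumption, let $f_{z_0}$ be coercive. Then the sequence (18) converges weakly. Its limit is weakly efficient if $\operatorname{int}(C)\neq\emptyset$, and efficient if $\inf_n\langle c,z_n\rangle>0$ for all $c\in C\setminus\{0\}$. The estimate in item 3 of Theorem 1 holds with $\lambda_j=1/L$.*

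*Proof.* Let $d=x_n-x_{n+1}=\nabla f_{\zeta_n}(x_n)$. Since $\|\zeta_n\|\le1/L$, the gradient of $f_{\zeta_n}$ is $1$-Lipschitz, and so $f_{\zeta_n}(x_{n+1})\le f_{\zeta_n}(x_n)-\frac12\|d\|^2$. By convexity, for all $x$,

$$f_{\zeta_n}(x)\ge f_{\zeta_n}(x_n)+\langle d,x-x_n\rangle\ge f_{\zeta_n}(x_{n+1})+\langle d,x-x_{n+1}\rangle-\tfrac12\|d\|^2.$$

Similarly,

$$L^{-1}\langle\Delta F_n,\hat w_n\rangle\le-\langle q_n,d\rangle+\tfrac12\|d\|^2=\tfrac12\big(\|d-q_n\|^2-\|q_n\|^2\big)\le0.$$

Hence (17) holds, and Theorem 2 applies.

Suppose now that $c\in C$ and $\langle c,z_n\rangle\ge\gamma>0$ for all $n$. The set $\{z\in C^+\mid\langle c,z\rangle\ge\gamma\|z\|\}$ is a convex cone containing every $z_n$. By induction it contains every $w_n$ and $\zeta_n$. Therefore $\langle c,\zeta_n\rangle\ge\gamma/L$ for all $n$. The remaining assertions follow from (16), (8) and (3). □

## 5 Approximate descent

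Method (1) keeps every value below $F(x_0)$. By Proposition 2, no single safeguard does so with constant stepsizes, even up to a bounded error. We show now that decreasing stepsizes restore this property up to any prescribed error, with no assumption on the geometry of $Y$.

In this section $F$ is Lipschitz on $\operatorname{dom}(F)$, with constant $L>0$. By the Hahn–Banach theorem,

$$\Gamma(y):=d(y,-C)=\max\{\langle y,z\rangle\mid z\in C^+,\ \|z\|\le1\}.\tag{19}$$

In particular, $\Gamma$ is nonnegative and subadditive. For $\varepsilon>0$ let

$$\Omega^\varepsilon=\{x\in\operatorname{dom}(F)\mid\Gamma(F(x)-F(x_0))\le\varepsilon\}.$$

This set is closed and convex, by (19).

We need an inequality of the kind used in Blackwell's approachability theory [5]; related questions for linear losses are studied in [13]. It relies on the Hilbert structure of $X$. Put $a_i=1/(2i+1)$.

**Lemma 2.** *Let $N\ge1$ and $n\le N$, and take $x_0,\dots,x_n\in\operatorname{dom}(F)$ with $\|x_{s+1}-x_s\|\le\ell$ for $s<n$. Let $y_t^*$ attain the maximum in (19) for $y=F(x_t)-F(x_0)$. Define*

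$$h=\sum_{i=0}^Na_i,\qquad y_s=\frac1h\sum_{t=1}^sa_{s-t}\,y_t^*\in C^+.$$

*Then*

$$\Gamma(F(x_n)-F(x_0))\le\sum_{s<n}\langle\Delta F_s,y_s\rangle+\frac{\pi L\ell N}{\sqrt2\,h}.$$

*Proof.* Put $x_t=x_0$ for $t<0$, and $x_t=x_n$, $y_t^*=y_n^*$ for $t>n$. Let $\gamma_t=\Gamma(F(x_t)-F(x_0))$. For $k\ge1$ let $b_k=a_{k-1}-a_k>0$, so that $\sum_{k>i}b_k=a_i$ and $\sum_kb_k=1$. Define

$$Q_t=\sum_{k\ge1}b_k(x_{t+k}+x_{t-k}-2x_t)=\sum_{s\in\mathbb Z}\frac{x_{s+1}-x_s}{2(s-t)+1}.$$

We use a form of Hilbert's inequality [12]. The Fourier series $\sum_{k\in\mathbb Z}e^{ik\theta}/(2k+1)$ represents $\frac{\pi i}2e^{-i\theta/2}$ on $(0,2\pi)$. By Parseval's identity,

$$\sum_t\|Q_t\|^2=\frac{\pi^2}4\sum_s\|x_{s+1}-x_s\|^2\le\frac{\pi^2}4N\ell^2.$$

Hence $\sum_{t=1}^{2N}\|Q_t\|\le\pi\ell N/\sqrt2$.

Fix $t\ge1$. The function $\varphi=\langle F(\cdot)-F(x_0),y_t^*\rangle$ is convex and $L$-Lipschitz on $\operatorname{dom}(F)$. It satisfies $\varphi(x_s)\le\gamma_s$ for all $s$, with equality for $s=t$. The point $x_t+Q_t/2=\sum_k\frac{b_k}2(x_{t+k}+x_{t-k})$ is a convex combination of $x_0,\dots,x_n$. Therefore

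$$2\gamma_t-L\|Q_t\|\le2\varphi(x_t+Q_t/2)\le\sum_kb_k\big(\varphi(x_{t+k})+\gamma_{t-k}\big).$$

Rearranging, we get

$$\sum_kb_k(\gamma_t-\gamma_{t-k})\le\sum_{s=t}^{n-1}a_{s-t}\langle\Delta F_s,y_t^*\rangle+L\|Q_t\|.$$

We add these inequalities for $t=1,\dots,2N$. Since $\gamma_t=0$ for $t\le0$, the left hand sides add up to $\sum_{i\ge0}a_i\gamma_{2N-i}$. This is at least $h\gamma_n$, because all $\gamma_t$ are nonnegative and $\gamma_t=\gamma_n$ for $t\ge N$. The right hand sides add up to at most $h\sum_{s<n}\langle\Delta F_s,y_s\rangle+\pi L\ell N/\sqrt2$. □

Given $\varepsilon>0$, algorithm **SC3** is **SC1** with the following two changes.

**Stepsizes:**

$$\lambda_n=\frac\beta{(n+1)\log_2(2n+2)},\qquad\beta=\min\Big\{\frac1L,\frac\varepsilon{24L^2}\Big\}.$$

**Safeguard:** Let $n_k=2^k-1$. For $n_k\le n<n_{k+1}$, let $\bar y_n$ be the functional $y_{n-n_k}$ of Lemma 2, for the points $x_{n_k},\dots,x_n$ and $N=2^k$. Put $w_0=z_0$ and

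$$w_n=\bar y_n+\frac\varepsilon{70}\,r_n^{-3}v_n\qquad(n\ge1).$$

Note that $\sum_n\lambda_n=\infty$, and that $w_n$ again depends only on the past.

**Theorem 3.** *Let $F$ be $L$-Lipschitz on its domain. For every choice of the $z_n$, algorithm **SC3** is well defined and all its iterates belong to $\Omega^\varepsilon$. If $\Omega^\varepsilon$ is bounded, they converge weakly to some $x^*\in\Omega^\varepsilon$, and items 1–3 of Theorem 1 hold.*

*Proof.* **Step 1: existence and length of the steps.** Each $w_n$ is the sum of a positive multiple of $z_0$ and an element of $C^+$. So Step 1 in the proof of Theorem 1 applies, including the case in which the algorithm stops. The objective of (2) is $1$-strongly convex and $x_n$ is feasible. Hence

$$\|x_{n+1}-x_n\|^2\le\lambda_n\big(f_{z_n}(x_n)-f_{z_n}(x_{n+1})\big),$$

which gives $\|x_{n+1}-x_n\|\le L\lambda_n\le1$. It follows that $r_k\le2r_{k-1}$, so that $E_n\le2\sum_k(r_{k-1}^{-1}-r_k^{-1})\le2$. By item 1 of Proposition 1, $A_n\ge-35$.

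**Step 2: approximate descent.** In the block starting at $n_k$ we apply Lemma 2 with

$$N=2^k,\qquad\ell=L\lambda_{n_k}=\frac{L\beta}{2^k(k+1)}.$$

Since $h\ge\frac12\log(2N)=\frac12(k+1)\log2$, its error term is at most $7L^2\beta/(k+1)^2$. The sum of these bounds over $k\ge0$ is less than $12L^2\beta\le\varepsilon/2$. By subadditivity of $\Gamma$,

$$\Gamma(F(x_n)-F(x_0))\le\sum_{s<n}\langle\Delta F_s,\bar y_s\rangle+\frac\varepsilon2.$$

The constraints, together with $\bar y_0=v_0=0$, give $\sum_{s<n}\langle\Delta F_s,\bar y_s\rangle\le-\varepsilon A_n/70$. Therefore

$$\Gamma(F(x_n)-F(x_0))+\frac\varepsilon{70}A_n\le\frac\varepsilon2.\tag{20}$$

As $A_n\ge-35$, we conclude that $x_n\in\Omega^\varepsilon$.

**Step 3: convergence.** Since $\Gamma\ge0$, (20) also shows that $A_n\le35$. Suppose that $\Omega^\varepsilon$ is bounded and that the algorithm does not stop. Then item 2 of Proposition 1 applies, and the limit lies in the weakly closed set $\Omega^\varepsilon$. Items 1–3 follow as in Step 4 of the proof of Theorem 1. □

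**Remark 3.** Suppose that $\operatorname{int}(C)\ne\emptyset$, that $x_0$ is not weakly efficient, and that $\Omega_0=\{x\mid F(x)\preceq_CF(x_0)\}$ is bounded. Then every $\Omega^\varepsilon$ is bounded. Indeed, write $F(\hat x)=F(x_0)-c$ with $c\in\operatorname{int}(C)$, and fix $t\in(0,1)$ with $2t\varepsilon<(1-t)\kappa(c)$. By $C$-convexity, $(1-t)\hat x+t\Omega^\varepsilon\subset\Omega_0$.

## 6 Final remarks

**Remark 4.** Proposition 1 also shows that descent in conditional expectation is enough for convergence. Let $\operatorname{dom}(F)$ be bounded, and consider a random proximal sequence adapted to a filtration. Suppose that each $\{u_{j,n}\}_{n>j}$ is a supermartingale. The increments of $\{A_n\}$ are finite sums of increments of these supermartingales, with bounded, nonnegative, predictable coefficients. So $\{A_n\}$ is a supermartingale, and it is bounded below by item 1 of Proposition 1. Hence it is almost surely bounded above, and $\{x_n\}$ converges weakly almost surely. This explains why one inequality suffices: the safeguard imposes, along a single path, the one consequence of the supermartingale property which the proof uses.

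**Remark 5.** When $Y=\mathbb R$, the constraint in (2) is redundant and **SC1** is the classical proximal point method. By Güler's example [11], weak convergence in Theorem 1 cannot be improved to norm convergence.

**Remark 6.** The safeguard requires the past weights and one real number $p_{j,n}$ for each of them. Updating it at iteration $n$ takes $n$ duality pairings with $F(x_n)$, but no derivatives and no optimization. We have not tried to reduce this cost, and we make no claims about numerical performance. We also do not know whether, for the small stepsizes of Theorem 3, the boundedness of $\Omega^\varepsilon$ can be replaced by a completeness condition like (A).
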